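# Nonproperness and Dimension Reduction for Likelihood Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorting the data of an algebraic statistical model by the number of positive critical points of the likelihood function is a real root classification problem with one parameter for each state. We prove that the number of parameters that matter is bounded in terms of the ML-degree alone. For every model of ML-degree $N$, of any dimension and with any singularities, there are $m=O(N^6)$ linear forms in the data with the following property. Each critical point is a product of rational powers of linear forms, times an algebraic function of these $m$ forms. The $m$ forms can be chosen among the equations of the nonproperness hyperplanes. They determine the discriminant, the generic number of positive critical points, and the ranking of these points by likelihood. The case $N=1$ is Huh's theorem on Horn uniformization. For each $N\ge2$, some varieties need $2N+1$ forms.

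**Keywords:** Real root classification; Nonproperness; Likelihood equation; Horn uniformization; Sylvester–Gallai theorem

## 1. Introduction

**Background.** A model on $n$ states with invariants $g_1,\dots,g_s$ has the likelihood equations
$$
p_i\Big(\lambda_1+\sum_{k=1}^s\lambda_{k+1}\frac{\partial g_k}{\partial p_i}\Big)=u_i\quad(1\le i\le n),\qquad g_1=\dots=g_s=0,\qquad \sum_i p_i=1. \tag{1.1}
$$
The number $N$ of complex critical points for generic data $u$ is the *ML-degree* (Hoşten et al., 2005). The number of positive critical points depends on $u$. It can change only on a discriminant variety, which is made of a discriminant locus and a nonproperness set (Lazard and Rouillier, 2007; Rodriguez and Tang, 2017). For some models, most of the $n$ parameters are irrelevant to this count.

**Example 1.1.** Let three binary variables follow the no-three-way interaction model, which has ML-degree 3. Add a fourth variable with $\ell$ values that depends only on the third. The new model has $8\ell$ states, and its critical points are
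$$
p_{abcd}=\frac{u_{++cd}}{u_{++c+}}\;q_{abc},
$$
where $q$ is a critical point of the small model for the data $(u_{abc+})$. The first factor is a quotient of linear forms. The second depends on at most eight linear forms, however large $\ell$ is.

**Challenge.** The splitting in Example 1.1 is built into the model. A general model comes with no such structure, and the cost of computing its discriminant variety grows quickly with $n$. Tang et al. (2026) speed up the computation of the nonproperness set by exploiting its many linear factors. They ask whether factors that play no role in the classification can be removed in advance. Like much of the literature, they use the ML-degree as a rough measure of difficulty. However, the ML-degree counts the solutions for one data vector, and it gives no evident control over how the solutions depend on the data.

**Problem Statement.** Given only that a model has ML-degree $N$, on how many parameters can its real root classification depend?

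**Contribution.** We show that every model behaves like Example 1.1.

- (a) The critical points of a model of ML-degree $N$ satisfy $p^N=\Psi(u)\,z^L$. Here $\Psi$ is a product of powers of linear forms, $L$ is an integer matrix with $m\le 2^{16}N^2(N-1)^4$ rows, and $z$ is a critical point of a variety in $(\mathbb C^*)^m$ for the data $Lu$. See Theorem 2.2.
- (b) The discriminant and the classification of positive critical points depend only on $Lu$. Every factor of the discriminant variety that is not a polynomial in $Lu$ can be discarded. See Corollaries 2.3 and 2.4.
- (c) The row space of $L$ can be found before any elimination, by solving the likelihood equations at no more than $m+1$ data vectors. See Algorithm 1.

We compare these statements with earlier work.

- Huh (2014), following Horn (1889) and Kapranov (1991), proved that for $N=1$ the critical point is a product of powers of linear forms; see also Duarte et al. (2021). We know of no earlier structure theorem for arbitrary varieties of a given ML-degree $N\ge2$. There are combinatorial precedents. Oxley (1982) classified the matroids of small beta invariant, which is the ML-degree of a linear model. Batyrev (2007) and Nill (2008) showed that lattice polytopes of bounded volume and degree are pyramids in high dimension.
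- Sattelberger and van der Veer (2023) showed that the critical points of a smooth model leave the torus only over hyperplanes. Discriminants have been studied for linear models by Kayser et al. (2024) and for toric models by Goertz et al. (2026).

The factorization in (a), without a bound on $m$, follows from the residue argument of Horn, Kapranov and Huh. The new point is the bound, which does not involve $n$. To prove it, we view the critical points as a branched cover of the data space. If $m$ is large, logarithmic forms show that the degree of the branch divisor is small compared with the number of nonproperness hyperplanes over which the cover splits. The Hodge index theorem and a Sylvester–Gallai theorem show that it cannot be that small. The use of Sylvester–Gallai theorems to bound the rank of a set of linear forms comes from the study of depth-three circuits (Dvir and Shpilka, 2007; Kayal and Saraf, 2009).

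**Structure of the Paper.** Section 2 states and proves the theorem and three corollaries. Section 3 gives the algorithm and an example with $m=2N+1$. Section 4 discusses what remains open.

## 2. Theorem

The results are stated in Section 2.1 and proved in Sections 2.2–2.5.

### 2.1. Dimension Reduction for Likelihood Equations

Let $T=(\mathbb C^*)^n$, and let $\mathbb P=\mathbb P^{n-1}$ be the data space. Products, quotients and powers of vectors are taken coordinatewise, and $\langle\,,\rangle$ is the standard bilinear pairing. For $a\in\mathbb Z^n$ we write $p^a=\prod_i p_i^{a_i}$. For an $m\times n$ integer matrix $L$ and $z\in(\mathbb C^*)^m$, the point $z^L\in T$ has coordinates $\prod_k z_k^{L_{ki}}$.

**Definition 2.1.** Let $X\subseteq T$ be an irreducible closed subvariety. Let $\operatorname{Crit}_X(u)$ be the set of zeros of $\sum_i u_i\,d\log p_i$ on the smooth locus of $X$. Put $\Lambda^\circ=\{(p,u):p\in \operatorname{Crit}_X(u)\}$. The *likelihood correspondence* $\Lambda$ is its closure in $T\times\mathbb P$. It is irreducible of dimension $n-1$, and the ML-degree is the degree of $\Lambda\to\mathbb P$. The *nonproperness set* $\Lambda_\infty$ is the set of points of $\mathbb P$ that have no neighborhood over which this map is proper.

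A *Horn map* is a rational map $\Psi:\mathbb P\dashrightarrow T$ of the form
$$
\Psi_i(u)=c_i\prod_k\langle b_k,u\rangle^{b_{ki}},\qquad c\in T,\quad b_k\in\mathbb Z^n,\quad \sum_k b_k=0 .
$$

**Theorem 2.2.** *Let $X\subseteq T$ be an irreducible variety of ML-degree $N\ge1$. There exist an integer*
$$
m\le 2^{16}N^2(N-1)^4,
$$
*an $m\times n$ integer matrix $L$ of rank $m$, a Horn map $\Psi$, and an irreducible variety $X_0\subseteq(\mathbb C^*)^m$ whose ML-degree divides $N$, with the following properties.*

*(i) For generic $u$,*
$$
\{p^N: p\in\operatorname{Crit}_X(u)\}=\{\Psi(u)\,z^L: z\in\operatorname{Crit}_{X_0}(Lu)\}.
$$

*(ii) The set $\Lambda_\infty$ is a union of hyperplanes, and the row space of $L$ is spanned by the normal vectors of some of them.*

*(iii) There is a basis $a_1,\dots,a_n$ of $\mathbb Z^n$ such that, for all but at most $m+\log_2N$ indices $i$, the monomial $p^{a_i}$ has the same value at all critical points for generic $u$. This value is a constant times a product of integer powers of linear forms in $u$.*

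When $m=0$, the variety $X_0$ is a point. So for $N=1$, statement (i) says that the critical point is a Horn map.

Let $\nabla(X)$ be the closure of the set of data with a degenerate critical point. This is the logarithmic discriminant of Kayser et al. (2024).

**Corollary 2.3.** *Every component of $\nabla(X)$ of codimension one is defined by a polynomial in $Lu$.*

Now suppose that $X$ is defined over $\mathbb R$ and lies in $\{\sum_i p_i=1\}$. Call a nonzero homogeneous $F\in\mathbb R[u]$ *admissible* if, over $\{F\ne0\}$, we have $\Lambda=\Lambda^\circ$ and the projection is an unramified covering. Such polynomials exist. Let $\nu(u)$ be the number of positive critical points.

**Corollary 2.4.** *Let $F$ be admissible.*

*(i) Let $u,u'\in\mathbb R^n_{>0}$ satisfy $F(u)F(u')\neq0$ and $Lu=Lu'$. Then multiplication by one positive vector maps the positive critical points for $u$ bijectively to those for $u'$. This bijection preserves the ratios of their likelihoods.*

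*(ii) Let $F_0$ be the product, with multiplicities, of the irreducible factors of $F$ that are polynomials in $Lu$. For each connected component $C$ of $\mathbb R^n_{>0}\setminus\{F_0=0\}$, the function $\nu$ is constant on $C\setminus\{F=0\}$.*

The theorem also gives lower bounds on ML-degrees, such as the following.

**Corollary 2.5.** *Let $X\subseteq\{\sum p_{ij}=1\}$ be an irreducible model for $a\times b$ tables that is invariant under row and column permutations. If its ML-degree is $N\ge2$, then $\min(a,b)\le2^{16}N^6$.*

**Remark 2.6.** Suppose that $X$ is cut out by $g_1,\dots,g_s$ and $\sum p_i-1$, with independent gradients at a general point. A solution of (1.1) with $p_i=0$ forces $u_i=0$. Hence each hyperplane of $\Lambda_\infty$ is a coordinate hyperplane or lies in the nonproperness set of (1.1), which is the set computed by Tang et al. (2026). Also, the gradients are independent wherever the Jacobian of (1.1) is invertible. So a nonzero real form is admissible if it vanishes on the discriminant variety of (1.1) and on the coordinate hyperplanes.

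### 2.2. Proof of Theorem 2.2

Lemmas 2.7 and 2.8 prove everything except the bound on $m$. Lemmas 2.9 and 2.10 bound the degree of a branch divisor from above. Lemmas 2.12 and 2.13 bound it from below.

Let $K$ be the Galois closure of $\mathbb C(\Lambda)$ over $\mathbb C(\mathbb P)$, with group $G$. Let $\pi:Y\to\mathbb P$ be the normalization of $\mathbb P$ in $K$. The critical points $p^{(1)},\dots,p^{(N)}\in(K^*)^n$ form one $G$-orbit. Put $\theta^{(j)}=d\log p^{(j)}$.

A *critical form* is a real linear combination $\theta=(\theta_1,\dots,\theta_n)$ of the $\theta^{(j)}$. Its entries are closed 1-forms on $Y$. By the definition of $\Lambda$,
$$
\sum_i u_i\,\theta_i=0. \tag{2.1}
$$
Near a general point of a prime divisor $E=\{\zeta=0\}$ of $Y$, we have $\theta=(\operatorname{res}_E\theta)\,d\zeta/\zeta+(\text{holomorphic})$, with $\operatorname{res}_E\theta\in\mathbb R^n$.

The next lemma adapts Huh (2014, Lemma 16). Part (iii) is an analogue, for critical points, of the determinant formula of Loeser and Sabbah (1991).

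**Lemma 2.7.**

*(i) If $\theta$ is a critical form and $v=\operatorname{res}_E\theta\neq0$, then $\pi(E)$ is the hyperplane $\langle v,u\rangle=0$.*

*(ii) The set $\Lambda_\infty$ is the union of these finitely many hyperplanes.*

*(iii) The product $\prod_jp^{(j)}$ is a Horn map.*

*Proof.* (i) The residue of (2.1) shows that $\langle v,u\rangle$ vanishes on $E$. Since $\pi$ is finite, $\pi(E)$ is a hypersurface.

(ii) Along each such $E$ some $p^{(j)}$ leaves $T$, so $\pi(E)\subseteq\Lambda_\infty$. Over the complement of these hyperplanes, $p^{(1)}$ is a morphism to $T$, because $Y$ is normal. There $\Lambda$ is the image of $Y$, so it is proper over the base.

(iii) The product is $G$-invariant, so its coordinates are rational functions of $u$ of degree zero. If its vector $b$ of orders along an irreducible hypersurface is nonzero, then by (i) that hypersurface is $\langle b,u\rangle=0$. Unique factorization gives the stated form. ∎

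Let $\mathcal R$ be the real span of the differences $\theta^{(i)}-\theta^{(j)}$. Let $W\subseteq\mathbb R^n$ be the span of all residues of elements of $\mathcal R$. The residues of the $\theta^{(j)}$ are integer vectors, so $W$ is a rational subspace. Put $m=\dim W$, and let the rows of $L$ be a basis of $W\cap\mathbb Z^n$. Let $K_1\subseteq\mathbb C(\mathbb P)$ be the field of rational functions of degree zero in $Lu$.

**Lemma 2.8.** *Statements (i)–(iii) of Theorem 2.2 hold for this matrix $L$.*

*Proof.* Statement (ii) follows from Lemma 2.7.

For $a\in W^\perp\cap\mathbb Z^n$, the function $(p^{(i)}/p^{(j)})^a$ has no zeros or poles on $Y$, so it is constant. Put $q^{(i)}=\prod_j(p^{(i)}/p^{(j)})$. Then $(q^{(i)})^a$ is constant. It does not depend on $i$, because $G$ permutes the $q^{(i)}$ transitively. So all $q^{(i)}$ take values in one coset $c\,T_W$ of the subtorus $T_W=\{z^L\}\cong(\mathbb C^*)^m$. With $\Psi=c\prod_jp^{(j)}$ we get
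$$
(p^{(i)})^N=\Psi\cdot(z^{(i)})^L,\qquad z^{(i)}\in(K^*)^m. \tag{2.2}
$$
The distinct $z^{(i)}$ form one $G$-orbit, whose size divides $N$. If $m=0$, this proves (i).

Let $m>0$. By (2.1), $\sum_k(Lu)_k\,d\log z^{(1)}_k=0$. Let $X_0$ be the closure of the image of $z^{(1)}$. By generic smoothness, $(z^{(1)},Lu)$ maps $Y$ rationally into the likelihood correspondence of $X_0$. This map is dominant, because the correspondence is irreducible of dimension $m-1$ and $Y$ dominates $\mathbb P^{m-1}$. Hence $z^{(1)}$ is algebraic over $K_1$, and its conjugates over $K_1$ are the critical points of $X_0$ for $Lu$. Since $\mathbb C(\mathbb P)$ is purely transcendental over $K_1$, these conjugates are the $z^{(i)}$. This proves (i).

For $a\in W^\perp\cap\mathbb Z^n$, the group $G$ acts on $(p^{(1)})^a$ by a character $\chi_a$. These characters are trivial on the stabilizer of $p^{(1)}$, which has index $N$. So the kernel of $a\mapsto\chi_a$ has index at most $N$. By the Smith normal form, $W^\perp\cap\mathbb Z^n$ has a basis with at most $\log_2N$ members outside the kernel. This basis extends to a basis of $\mathbb Z^n$. For $a$ in the kernel, $(p^{(1)})^a$ is a rational function of $u$ whose $N$-th power is $\Psi^a$. This proves (iii). ∎

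It remains to bound $\dim W$. The $G$-module $\mathcal R$ is a quotient of the sum-zero part of the permutation module $\mathbb R^N$. So it has dimension at most $N-1$ and has no nonzero invariants.

**Notation.** Fix an irreducible real submodule $R\subseteq\mathcal R$, of dimension $d$. Replace $G$ by its image in $GL(R)$, and replace $Y$ by its quotient by the kernel. The forms in $R$ descend to this quotient, and their residues change by positive factors. We use the following objects.

- $W(R)$ is the span of the residues of elements of $R$.
- $\mathcal A$ is the set of hyperplanes over which some element of $R$ has a pole. We fix a normal vector $v_H$ for each $H\in\mathcal A$. These vectors span $W(R)$.
- $O$ is the image of $\{\theta^{(j)}-\frac1N\sum_i\theta^{(i)}\}_j$ under an equivariant projection $\mathcal R\to R$. It is a $G$-orbit of size at most $N$ that spans $R$.

The group $G$ permutes the components $E$ of $\pi^{-1}(H)$ transitively. Hence, for $H\in\mathcal A$, every map $\operatorname{res}_E:R\to\mathbb Rv_H$ is nonzero.

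The *rank* of $\theta$ is the dimension of the span of $\theta_1,\dots,\theta_n$ at a general point of $Y$. The next proof uses the classical focal hypersurface of a family of linear spaces.

**Lemma 2.9.** *Every nonzero element of $R$ has rank at least $\dim W(R)/(2d)$.*

*Proof.* The space $R$ is spanned by $d$ conjugates of any nonzero element. Conjugates have equal rank, and rank is subadditive. So it suffices to find one $\theta\in R$ of rank at least $\dim W(R)/2$. Choose $\theta$ with a nonzero residue along *every* divisor over $\mathcal A$, and let $\rho\ge1$ be its rank.

We pull $Y$ back to $\mathbb C^n\setminus\{0\}$. On a sheet near a general point $u_0$, write $\theta=dx$. The map $x$ is a submersion onto a $\rho$-dimensional submanifold $S\subset\mathbb C^n$. Consider the $n$-dimensional manifold
$$
\mathcal N=\{(x,u):x\in S,\ \langle u,T_xS\rangle=0\}
$$
and its projection $\gamma(x,u)=u$. By (2.1), the map $u\mapsto(x(u),u)$ is a local inverse of $\gamma$.

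Let $x_0=x(u_0)$ and $V=(T_{x_0}S)^\perp$. In local coordinates $t$ on $S$ and a frame $e_k(t)$ of $\mathcal N$, we have $\gamma(t,y)=\sum_ky_ke_k(t)$. So the Jacobian determinant of $\gamma$ along $\{x_0\}\times V$ is a form $J$ of degree $\rho$ on $V$, and $J(u_0)\ne0$.

We claim that $J$ vanishes on $V\cap H$ for each $H\in\mathcal A$. Suppose that $u_1\in V\cap H$ and $J(u_1)\ne0$. Join $u_0$ to $u_1$ by a path in $V\setminus\{J=0\}$ that avoids $\mathcal A$ and the branch locus before its endpoint. The local inverses of $\gamma$ at the points $(x_0,u)$ continue $x$ analytically along the whole path, and so to a ball around $u_1$. Thus $\theta$ is holomorphic on one connected component of the preimage of that ball. This component maps onto the ball, so it meets a divisor over $H$. That contradicts the choice of $\theta$.

Since $u_0\notin H$, each $v_H$ restricts to a nonzero linear form on $V$, and this form divides $J$. These restrictions therefore span a space of dimension at most $\rho$. As $V$ has codimension $\rho$, we get $\dim W(R)\le2\rho$. ∎

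**Lemma 2.10.** *Let $W_0\subseteq\mathbb R^n$ be a subspace, and let $\mathcal A_0=\{H\in\mathcal A:v_H\notin W_0\}$. Let $\Delta_0$ be the union of the components of the branch divisor of $\pi$ that do not belong to $\mathcal A_0$. Let $\rho\geq 1$ be an integer such that every nonzero element of $R$ has rank at least $\rho+\dim W_0$. Then*
$$
\rho\deg\Delta_0\le N^2\big(|\mathcal A_0|+\deg\Delta_0\big).
$$

*Proof.* Let $D$ be the union of $\Delta_0$ and the hyperplanes of $\mathcal A_0$. For $a\in W_0^\perp$ and $\theta\in R$, the form $\langle a,\theta\rangle$ has poles only over $\mathcal A_0$. For each unordered pair $\alpha\ne\beta$ in $O$, the hypothesis gives $a_1,\dots,a_\rho\in W_0^\perp$ with
$$
\omega_{\alpha\beta}=\langle a_1,\alpha-\beta\rangle\wedge\dots\wedge\langle a_\rho,\alpha-\beta\rangle\ne0.
$$
Away from the singular locus of $D$, we have $\Omega^\rho_Y(\log\pi^{-1}D)=\pi^*\Omega^\rho_{\mathbb P}(\log D)$. We regard $\omega_{\alpha\beta}$ as a section of this bundle.

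The Euler sequence embeds $\Omega^\rho_{\mathbb P}(\log D)$ in a direct sum of copies of $\mathcal O(\deg D-\rho)$. Take a nonzero coordinate of $\omega_{\alpha\beta}$, and measure degrees on $Y$ by $\pi^*\mathcal O(1)$. This gives
$$
\sum_E\operatorname{ord}_E(\omega_{\alpha\beta})\deg E\le|G|\deg D. \tag{2.3}
$$

Let $E$ lie over a component of $\Delta_0$. Its inertia group is cyclic of order $e>1$; let $g$ be a generator. At a general point of $E=\{\zeta=0\}$, choose coordinates in which $g$ multiplies $\zeta$ by a primitive $e$-th root of unity and fixes the other coordinates. Since $G$ acts faithfully on $O$, the element $g$ has a cycle in $O$ of some length $c\ge2$.

Let $\alpha$ belong to this cycle, and let $a\in W_0^\perp$. Locally $\langle a,\alpha\rangle=df$, where $f$ is holomorphic and vanishes at the chosen point. The function $f$ is fixed by $g^c$, so it involves $\zeta$ only through $\zeta^{e/c}$. Hence $f-g^jf$ is divisible by $\zeta^{e/c}$ for all $j$. The same is true of its differential, as a logarithmic form.

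So $\operatorname{ord}_E\omega_{\alpha\beta}\ge\rho e/c$ for each of the $\binom c2$ pairs in the cycle. These orders add up to at least $\rho e/2$. The sum of $e\deg E$ over all $E$ above $\Delta_0$ is $|G|\deg\Delta_0$. Summing (2.3) over all pairs gives $\frac\rho2\deg\Delta_0\le\binom N2\deg D$. ∎

We turn to the lower bound. A line is *special* for a point set if it contains at least three of its points.

**Lemma 2.11** (Dvir et al., 2014, Theorem 1.9). *Let $P$ be a finite set in a complex affine space, and let $\delta>0$. Suppose that, for every $x\in P$, at least $\delta(|P|-1)$ other points lie on special lines through $x$. Then the affine span of $P$ has dimension at most $12/\delta$.*

When speaking of spans and independence, we identify a hyperplane with its normal line. Call a nonempty finite set $\mathcal B$ of hyperplanes *$\mu$-spread* if it is a disjoint union of independent sets of size $\mu$. A tuple of members of $\mathcal B$ is *elementary* if it is independent and its span contains no other member. The next proof uses the pruning and projection arguments of Barak et al. (2011).

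**Lemma 2.12.** *Let $\mathcal B$ be $\mu$-spread, and choose $H_1,\dots,H_r\in\mathcal B$ uniformly and independently at random. The probability that this tuple is not elementary is at most $15r^3/\mu$. For $r=2$ it is at most $43/\mu$.*

*Proof.* Let $M=|\mathcal B|$. A subspace of dimension $i$ contains at most $iM/\mu$ members. Fix a subspace $S$ of dimension $j$. Let $P$ be the set of distinct projective points obtained from $\mathcal B\setminus S$ by projecting from $S$.

**Claim.** At most $3(14+j)M^2/\mu$ ordered pairs of distinct points of $P$ span a special line.

Put $t=(14+j)M/\mu$. As long as some point has fewer than $t$ other points on special lines through it, delete that point. Here special lines refer to the current set. A deletion destroys at most $2t$ ordered special pairs that contain the point, and at most $t$ others.

Suppose that a nonempty set $P'$ remains. Apply Lemma 2.11 in an affine chart, with $\delta=t/|P'|\le1$. The linear span of $P'$ has dimension at most $13/\delta$. Therefore
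$$
|P'|\le\Big(\frac{13}\delta+j\Big)\frac M\mu\le\frac{13+j}{14+j}\,|P'|,
$$
which is impossible. So all points are deleted, and the claim follows.

Call $H$ *free over $S$* if it is the only member of $\mathcal B$ in $(S+H)\setminus S$; in particular $H\notin S$. Let $S_j$ be the span of $H_1,\dots,H_j$. The tuple is elementary exactly when each $H_{j+1}$ is free over $S_j$. Let $H$ be one more random member. Let $c_j$ be the probability that $(H_1,\dots,H_j)$ is elementary and $H$ is not free over $S_j$. Then $c_0=0$.

Suppose that $H_{j+1}$ and $H$ are free over $S_j$, but $H$ is not free over $S_{j+1}$. Then either $H=H_{j+1}$, or their projections from $S_j$ span a special line. A free member is determined by its projection. Since $M\ge\mu$, the claim gives
$$
c_{j+1}\le c_j+\frac1M+\frac{3(14+j)}\mu\le c_j+\frac{43+3j}\mu .
$$
Thus $c_j\le43j^2/\mu$. The probability in the lemma is $\sum_{j<r}c_j$. ∎

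The last lemma holds for arbitrary branched covers.

**Lemma 2.13.** *Let $\pi:Y\to\mathbb P$ be a finite Galois cover with group $G$, where $Y$ is normal and irreducible. Let $R$ be a real orthogonal representation of $G$, of dimension $d$ and without nonzero invariants. Put $r=3d$ and $\mu=130r^5$, and let $\mathcal B$ be a $\mu$-spread set of $M$ hyperplanes.*

*Suppose that each component $E$ of $\pi^{-1}(H)$, for $H\in\mathcal B$, carries a unit vector $\phi_E\in R$, and that $\phi_{gE}=g\phi_E$ for all $g\in G$. Let $\Delta$ be the union of the components of the branch divisor that do not belong to $\mathcal B$. Then $\deg\Delta\ge M/(8r^3)$.*

*Proof.* Let $k=\deg\Delta$, and let $D$ be the union of $\Delta$ and the members of $\mathcal B$. For $H\in\mathcal B$, let $\mathcal B_H$ be the set of members $H'\ne H$ such that $(H,H')$ is not elementary. Put
$$
Z_H=H\cap\Big(\Delta\cup\bigcup_{H'\in\mathcal B_H}H'\Big),\qquad \kappa_H=k+|\mathcal B_H| .
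$$
Then $Z_H$ is a hypersurface in $H$, possibly empty, of degree at most $\kappa_H$. By Lemma 2.12,
$$
\frac1{M^2}\sum_H\kappa_H\le\eta,\qquad\text{where }\ \eta=\frac kM+\frac{43}\mu . \tag{2.4}
$$

We use the following standard fact. A normal finite cover branched within a normal crossing divisor is locally a quotient of a Kummer cover $\zeta_i\mapsto\zeta_i^e$. In particular, the preimage of each branch of the divisor is locally irreducible.

**Step 1. A point $y$ over $H\setminus Z_H$ lies on exactly one component of $\pi^{-1}(H)$.**

Near a point of $H\setminus Z_H$, the divisor $D$ consists of $H$ and of hyperplanes that form elementary pairs with $H$. Any two of the latter are independent together with $H$. So $D$ has normal crossings along $H\setminus Z_H$ outside a subset of codimension two in $H$. Near $y$, distinct components of $\pi^{-1}(H)$ can therefore meet only in dimension at most $n-4$.

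We apply Grothendieck's connectedness theorem (Grothendieck, 1968, XIII, Théorème 2.1). It says that if $A$ is a complete Noetherian local domain and $f$ is a nonunit, then $\operatorname{Spec}A/(f)$ cannot be disconnected by removing a closed set of dimension less than $\dim A-2$. The ring $\widehat{\mathcal O}_{Y,y}$ is a domain of dimension $n-1$, because $Y$ is normal. Taking for $f$ an equation of $H$ proves the assertion.

**Step 2. A symmetric function on pairs of hyperplanes.**

Call $(H,H')$ *transversal* if it is elementary and $H\cap H'\not\subseteq\Delta$. Equivalently, $H\ne H'$ and $H\cap H'\not\subseteq Z_H$. For such a pair, take $y$ over $(H\cap H')\setminus(Z_H\cup Z_{H'})$. Let $E$ and $E'$ be the components over $H$ and $H'$ through $y$. Using the inner product of $R$, set
$$
\varepsilon(H,H')=(\phi_E,\phi_{E'}).
$$
This does not depend on $y$. Indeed, $\pi^{-1}(H\cap H')$ is the union of the $G$-translates of one irreducible component, so by Step 1 all the pairs $(E,E')$ lie in one $G$-orbit. Set $\varepsilon=0$ on all other pairs, including the diagonal.

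We will bound from both sides the average
$$
\tau=\frac1{M^3}\sum_{H,H',H''}\varepsilon(H,H')\,\varepsilon(H',H'')\,\varepsilon(H'',H).
$$

**Step 3. We have $\tau\le2\eta$.**

Let $\Pi\subset\mathbb P$ be a general plane. By Bertini's theorem, $\pi^{-1}(\Pi)$ is irreducible. The lines $l_H=H\cap\Pi$ of a transversal pair cross at a point that lies on no other component of $D$. Away from these crossings, blow up repeatedly any point where the strict transform of some $l_H$ meets the strict transform of the rest of $D\cap\Pi$.

Each blow-up centered on the strict transform of $l_H$ lowers its intersection number with the strict transform of the rest. At the start, the part of this number away from the transversal crossings is at most $\kappa_H+k$. This is because at most $k$ elementary pairs $(H,H')$ have $H\cap H'\subseteq\Delta$. So the process stops at a surface $\Pi'$, and the strict transforms satisfy
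$$
\tilde l_H^{\,2}\ge1-2\kappa_H .
$$
Two of them meet once if the pair is transversal, and are disjoint otherwise. The total transform of $D\cap\Pi$ has normal crossings along each $\tilde l_H$.

Let $Y'$ be the normalization of $\Pi'$ in the function field of $\pi^{-1}(\Pi)$. By the standard fact above, the pullback of $\tilde l_H$ to $Y'$ is a sum $\sum_Ce_HC$ of multiples of disjoint irreducible curves. In particular, each $e_HC$ is a Cartier divisor. By Step 1, each $C$ maps into a unique component $E$ over $H$, and we put $\phi_C=\phi_E$. Define a divisor with coefficients in $R$ by
$$
\xi_H=\sum_C\phi_C\otimes e_HC .
$$
Pair such divisors using the inner product and the intersection product. The projection formula gives
$$
\xi_H\cdot\xi_H=|G|\,\tilde l_H^{\,2},\qquad \xi_H\cdot\xi_{H'}=|G|\,\varepsilon(H,H')\quad(H\ne H').
$$

Let $h$ be the pullback of a line of $\Pi$, so that $h^2>0$. The vector $\xi_H\cdot h\in R$ is $G$-invariant, hence zero. Apply the Hodge index theorem, on a resolution of $Y'$, to each coordinate in an orthonormal basis of $R$. It gives $(\sum_Hx_H\xi_H)^2\le0$ for all real numbers $x_H$. Hence
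$$
\sum_{H,H'}\varepsilon(H,H')\,x_Hx_{H'}\le2\sum_H\kappa_Hx_H^2 .
$$
Take $x_H=\varepsilon(H'',H)\in[-1,1]$, sum over $H''$, and use (2.4). This gives $\tau\le2\eta$.

**Step 4. We have $\tau\ge2/r^2-6\beta$, where $\beta=15r^3/\mu+r\eta$.**

Choose $H_1,\dots,H_r\in\mathcal B$ uniformly and independently. Put $F_j=H_1\cap\dots\cap H_j$. The space $F_r$ is nonempty, since $r<\mu\le n$. Call an index $i$ *good* if the tuple is elementary and $F_r\not\subseteq Z_{H_i}$.

We first show that each index is bad with probability at most $\beta$. By symmetry, consider $i=1$. Suppose that the tuple is elementary and $F_r\subseteq Z_{H_1}$. Then for some $j<r$ we have $F_j\not\subseteq Z_{H_1}$ and $F_{j+1}\subseteq Z_{H_1}$. Given $H_1,\dots,H_j$, the hypersurface $F_j\cap Z_{H_1}$ contains at most $\kappa_{H_1}$ hyperplanes of $F_j$. Each of these is cut out by at most one member of $\mathcal B$ that keeps the tuple elementary. By (2.4), the event has probability at most $r\eta$. Lemma 2.12 accounts for the other term of $\beta$.

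For every tuple, choose $y$ over a general point of $F_r$, and choose a component $E_i\ni y$ over each $H_i$. Let $\Gamma$ be the Gram matrix of $\phi_{E_1},\dots,\phi_{E_r}$. If $i\ne j$ are both good, then $(H_i,H_j)$ is transversal and $\Gamma_{ij}=\varepsilon(H_i,H_j)$.

The matrix $\Gamma$ is positive semidefinite, of size $3d$, trace $3d$ and rank at most $d$. So $2d$ of its eigenvalues are zero, and the other $d$ have sum $3d$. For $\lambda\ge0$ we have
$$
(\lambda-1)^3-(12\lambda-28)=(\lambda-3)^2(\lambda+3)\ge0 .
$$
Therefore
$$
\sum_{i,j,l\text{ distinct}}\Gamma_{ij}\Gamma_{jl}\Gamma_{li}=\operatorname{tr}(\Gamma-I)^3\ge36d-28d-2d=2r .
$$
So the average term of this sum is at least $2/r^2$. Replacing $\Gamma$ by $\varepsilon$ changes a term by at most 2, and only if one of its three indices is bad. After the replacement, each term has expectation $\tau$. This proves Step 4.

Steps 3 and 4, together with $r\ge3$, give
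$$
\frac1{r^2}\le(1+3r)\eta+\frac{45r^3}\mu\le\frac{4rk}M+\frac{65r^3}\mu=\frac{4rk}M+\frac1{2r^2}.
$$
Hence $k\ge M/(8r^3)$. ∎

**Proof of Theorem 2.2.** By Lemma 2.8, only the bound on $m=\dim W$ is left. Let $R\subseteq\mathcal R$ be irreducible of dimension $d$. Put $r=3d$, $\mu=130r^5$ and $\rho=9N^2r^3$. Suppose that
$$
\dim W(R)\ge2d(\rho+\mu). \tag{2.5}
$$

Choose a maximal family of pairwise disjoint independent subsets of $\mathcal A$ of size $\mu$. By (2.5) the family is nonempty. Let $\mathcal B$ be its union and $M=|\mathcal B|$. By maximality, the normals of $\mathcal A\setminus\mathcal B$ span a space $W_0$ of dimension less than $\mu$.

By Lemma 2.9 and (2.5), Lemma 2.10 applies to $W_0$ and $\rho$. Since $\mathcal A_0\subseteq\mathcal B$, it gives
$$
\deg\Delta_0\le\frac{N^2M}{\rho-N^2}=\frac M{9r^3-1}<\frac M{8r^3}.
$$

Give $R$ an invariant inner product. For $E$ over $H\in\mathcal B$, define $\psi_E\in R$ by $\operatorname{res}_E\theta=(\psi_E,\theta)\,v_H$. These vectors are nonzero and satisfy $\psi_{gE}=g\psi_E$. So Lemma 2.13 applies with $\phi_E=\psi_E/\|\psi_E\|$, and gives $\deg\Delta\ge M/(8r^3)$. But $\Delta\subseteq\Delta_0$, which is a contradiction.

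Thus (2.5) fails. Since $d\le N$,
$$
\dim W(R)<2d\,(243N^2d^3+31590d^5)\le2^{16}N^2d^4 .
$$
Finally, write $\mathcal R$ as a direct sum of irreducible modules $R$. Their dimensions add up to at most $N-1$, and $W$ is the sum of the spaces $W(R)$. Hence $m\le2^{16}N^2(N-1)^4$. ∎

In the rest of the paper, $G$ and $Y$ have their original meaning.

### 2.3. Proof of Corollary 2.3

The degenerate critical points form the ramification divisor of the map $\Lambda^\circ\to\mathbb P$ between smooth varieties. Let $Z$ be a component of $\nabla(X)$ of codimension one. A component of the ramification divisor dominates $Z$, and we extend its valuation to $K$. This gives a prime divisor $E\subset Y$ over $Z$ along which $p^{(1)}$ takes values in $T$, and an inertia element $g$ of $E$ with $gp^{(1)}\ne p^{(1)}$.

For some $i$, the function $gp_i^{(1)}/p_i^{(1)}-1$ is nonzero and vanishes on $E$. By (2.2), it is algebraic over $K_1$. A valuation that is trivial on a field is trivial on its algebraic extensions, so $\operatorname{ord}_E$ is nontrivial on $K_1$. Thus the equation of $Z$ divides a nonzero polynomial in $Lu$, and is itself a polynomial in $Lu$. ∎

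### 2.4. Proof of Corollary 2.4

(i) If neither data vector has a positive critical point, there is nothing to prove. So let $p$ be a positive critical point for $u$. Put
$$
u(t)=(1-t)u+tu',\qquad \psi(t)=\Psi(u(t))/\Psi(u).
$$
The entries of $\psi$ are real rational functions of $t$ with value 1 at $t=0$.

By (2.2), the ratios of the critical points are algebraic functions of $Lu$. Over $\{F\ne0\}$ they are therefore locally constant along $\ker L$. Recall that $\Psi$ is a constant multiple of the product of the critical points. So for small $t$,
$$
\operatorname{Crit}_X(u(t))=c(t)\operatorname{Crit}_X(u),\qquad c(t)=\psi(t)^{1/N}>0 .
$$

Suppose that some entry of $\psi$ has a zero or a pole in $(0,1]$, and let $t_0$ be the first one. By analytic continuation, $c(t)p$ is a positive point of $X$ for $0\le t<t_0$. Its entries sum to 1, so $\psi$ stays bounded and $\operatorname{ord}_{t_0}\psi_i\ge0$ for all $i$. On the other hand, $\sum_iu_i(t)\,d\log\psi_i=0$ by (2.1). The residue at $t_0$ gives
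$$
\sum_iu_i(t_0)\operatorname{ord}_{t_0}\psi_i=0 .
$$
As $u(t_0)$ is positive, all these orders vanish, which is a contradiction.

So $c(t)$ is positive and analytic on $[0,1]$. By continuation, $c(1)\operatorname{Crit}_X(u)\subseteq\operatorname{Crit}_X(u')$. Both sets have $N$ elements, so they are equal.

For two positive critical points $p$ and $\tilde p$, equation (2.2) gives $\log(p/\tilde p)\in W$. Hence $\langle u,\log(p/\tilde p)\rangle=\langle u',\log(p/\tilde p)\rangle$. This is the statement about likelihoods.

(ii) Let $\Sigma$ be the set of $u$ such that $F/F_0$ vanishes on all of $u+\ker L$. Complete $Lu$ to a system of coordinates, and view $F/F_0$ as a polynomial in the added coordinates. Its coefficients have no common factor. So $\Sigma$ has codimension at least two, and $C\setminus\Sigma$ is connected.

The function $\nu$ is locally constant where $F\ne0$. Given $u_0\in C\setminus\Sigma$, choose a small real $b\in\ker L$ with $F(u_0+b)\ne0$. For $u$ near $u_0$ with $F(u)\ne0$, part (i) gives $\nu(u)=\nu(u+b)=\nu(u_0+b)$. So the restriction of $\nu$ to $C\setminus\{F=0\}$ extends to a locally constant function on $C\setminus\Sigma$. ∎

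### 2.5. Proof of Corollary 2.5

Suppose that $\min(a,b)>2^{16}N^6$. The space $W$ is determined by $X$, so it is invariant under $S_a\times S_b$. The nontrivial irreducible constituents of $\mathbb R^{a\times b}$ have dimensions $a-1$, $b-1$ and $(a-1)(b-1)$, which all exceed $m$. So $m\le1$.

If $m=1$, then $(Lu)\,d\log z^{(i)}=0$, and the $z^{(i)}$ are constant. In either case, (2.2) shows that the ratios $p^{(i)}/p^{(j)}$ are constant tables. They form an invariant set of at most $N^2<\min(a,b)$ elements. So each is fixed by the product of the two alternating groups, and has all entries equal. Since $\sum p_{ij}=1$ on $X$, these entries are 1. Thus $N=1$, a contradiction. ∎

## 3. Algorithm

Corollaries 2.3 and 2.4 use only the row space $W$ of $L$. Section 3.1 gives a probabilistic algorithm for $W$, Section 3.2 proves it correct, and Section 3.3 works out an example.

### 3.1. New Algorithm

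**Algorithm 1.**

*Input:* the likelihood equations of $X$. *Output:* a basis of $W$.

1. Set $V=\{0\}\subseteq\mathbb C^n$.
2. Choose a new generic data vector $u$, and compute its critical points $p^{(1)},\dots,p^{(N)}$.
3. By implicit differentiation, compute the matrices $A^{(j)}=(\partial\log p^{(j)}_i/\partial u_l)_{i,l}$ at $u$.
4. Enlarge $V$ by the columns of all $A^{(j)}-A^{(1)}$. If $V$ has grown, go to line 2.
5. Return the reduced echelon basis of $V$.

Once $W$ is known, a factor of degree $\delta$ of the discriminant or of $F_0$ has $\binom{\delta+m-1}{\delta}$ unknown coefficients, instead of $\binom{\delta+n-1}{\delta}$. For fixed ML-degree, this number is bounded by a polynomial in $\delta$ that does not depend on $n$.

### 3.2. Correctness of New Algorithm

**Lemma 3.1.** *For generic choices in line 2, Algorithm 1 returns a rational basis of $W$ after at most $m+1$ rounds.*

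*Proof.* For $a\in W^\perp\cap\mathbb Z^n$, the function $(p^{(j)}/p^{(1)})^a$ is constant. So $V\subseteq W\otimes\mathbb C$ at all times.

If the inclusion is strict, choose $a\in\mathbb C^n$ orthogonal to $V$ but not to $W$. For some $j$, the form $\langle a,\theta^{(j)}-\theta^{(1)}\rangle$ has a nonzero residue. It is therefore nonzero at every point over a generic $u$, and $V$ grows in that round.

Hence the algorithm stops exactly when $V=W\otimes\mathbb C$. The reduced echelon basis of a rational subspace is rational. ∎

### 3.3. Running Example

**Example 3.2.** For $k\ge3$, let $X\subset(\mathbb C^*)^{2k}$ be given by
$$
x_1\cdots x_k=(-1)^ky_1\cdots y_k,\qquad\sum_ix_i+\sum_jy_j=1 .
$$
For $k=4$ this is the no-three-way interaction model of Example 1.1. Write $(u,v)$ for the data and $\sigma=\sum u_i+\sum v_j$. The critical points are $x_i=(u_i+t)/\sigma$ and $y_j=(v_j-t)/\sigma$, where $t$ is a root of
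$$
f(t)=\prod_i(t+u_i)-\prod_j(t-v_j).
$$
This polynomial has degree $k-1$ and leading coefficient $\sigma$, so $N=k-1$. Evaluating $f$ at $-u_i$ and at $v_j$ gives the Horn map of Lemma 2.7:
$$
\prod_{l=1}^Nx_i^{(l)}=\sigma^{-k}\prod_j(u_i+v_j),\qquad\prod_{l=1}^Ny_j^{(l)}=\sigma^{-k}\prod_i(u_i+v_j).
$$

At a general point of the hyperplane $u_i+v_j=0$, exactly one critical point leaves the torus, with $x_i=y_j=0$. So $W$ contains the normals of all these hyperplanes, which span a space of dimension $2k-1$. Also $W\ne\mathbb R^{2k}$, since $\prod x_i/\prod y_j$ is constant on $X$. Hence $m=2k-1=2N+1$.

For any matrix $L$ satisfying Theorem 2.2(i), the vectors $(p^{(i)}/p^{(j)})^N$ lie in $\{z^L\}$, so the row space of $L$ contains $W$. Thus, for each $N\ge2$, the bound in Theorem 2.2 cannot be lowered below $2N+1$.

## 4. Discussion

The ML-degree bounds the number of parameters on which the likelihood equations depend in an essential way. Apart from a Horn factor and an $N$-th root, their solutions are those of a variety in a torus of bounded dimension. The classification of positive critical points takes place in the same bounded dimension.

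The optimal bound lies between $2N+1$ and $2^{16}N^2(N-1)^4$, and we do not know whether it is linear in $N$. Our constant is too large for the bound itself to be informative on small benchmark models. Corollaries 2.3 and 2.4 and Algorithm 1 apply to those models with the actual value of $m$, but we have not implemented the algorithm. A natural next problem is to list the reduced varieties $X_0$ of ML-degree two, whose dimension is now known to be bounded.
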